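\documentclass[11pt]{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\nm}[1]{\| #1 \|}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Pairs decide whether the optimal assignment kernel is positive definite}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all base kernels whose optimal assignment kernel is positive definite. Positive definiteness on tuples of length at most two already implies it on all tuples, and holds exactly when the features of the base kernel, together with the origin, lie on trees with monotone and mutually orthogonal branches.
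\end{abstract}

\section{Introduction}
A symmetric real function $k$ on $\Xcal\times\Xcal$ is a \emph{positive definite kernel} when
$$
\sum_{i,j}\alpha_i\alpha_j k(x_i,x_j)\geq 0
$$
for all finite families of points $x_i\in\Xcal$ and real numbers $\alpha_i$. It is \emph{conditionally positive definite} when this is required only for $\sum_i\alpha_i=0$. Positive definite kernels are exactly the functions $\ip{\Phi(x),\Phi(x')}$, where the \emph{feature map} $\Phi$ takes values in a real Hilbert space \cite{Aronszajn}. Kernel methods rest on this representation.

The \emph{optimal assignment kernel} of Fr\"ohlich et al.\ \cite{Frohlich} compares two tuples by the best total score of a matching between their entries, each matched pair being scored by a base kernel $k_1$. It was first believed to be positive definite for every nonnegative positive definite $k_1$. Vert \cite{Vert} showed that the answer depends on $k_1$: it is positive on a one-point set, and negative for the Gaussian kernel on the plane. This leaves the problem of deciding which base kernels fall on each side.

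Sufficient conditions have been found since. Kriege, Giscard and Wilson \cite{Kriege} proved positive definiteness when $k_1$ is \emph{strong}, that is, nonnegative with
\begin{equation}\label{eq:strong}
k_1(x,y)\geq\min\bigl(k_1(x,z),k_1(z,y)\bigr)\quad\text{for all }x,y,z\,.
\end{equation}
In optimal transport the same problem takes the form of asking when the transport cost is conditionally negative definite \cite{Gardner}. This holds when the ground cost is a tree metric \cite{Evans,Le}. It also holds for the quadratic cost on the line, where sorting is optimal \cite{Peyre}, and sorting remains optimal on any chain whose increments have nonnegative inner products \cite{Hutter,Luo}. It fails for the Euclidean and squared Euclidean costs on the plane \cite[Section 8.3]{Peyre}; see also \cite{Naor}. The closest converse that we know is due to Godard \cite{Godard}: the transport norm of a metric space embeds linearly and isometrically in $L_1$ only if the metric is a tree metric. That theorem concerns metric costs and measures of arbitrary size. The cost $k_1(x,x)+k_1(y,y)-2k_1(x,y)$ attached to a base kernel is usually not a metric.

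In this note we give a necessary and sufficient condition, valid for every base kernel on every set. We also show that the length of the tuples plays no role beyond two. To our knowledge both facts are new. The class of valid base kernels turns out to be strictly larger than the union of the families above. Among base kernels with constant diagonal, however, it reduces to the strong ones, which gives a converse to \cite{Kriege}. The same theorem identifies all costs whose optimal transport cost is conditionally negative definite, and all metric spaces whose quadratic Wasserstein distance is Hilbertian.

As in \cite{Vert}, these statements concern the set of all tuples, repeated entries included. The Gram matrix of one particular data set may be positive semidefinite although our condition fails. What the condition tells a user is whether this can be guaranteed before the tuples are seen. Over a finite alphabet it can be checked on a single explicit matrix.

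\section{Main result}
Let $k_1$ be a positive definite kernel on a nonempty set $\Xcal'$, with feature map $\phi:\Xcal'\to\Hcal$. Let $\Xcal$ be the set of finite tuples of elements of $\Xcal'$, and write $|x|$ for the length of a tuple $x$.

\begin{defi}
Suppose that $k_1\geq0$. The \emph{optimal assignment kernel} is the symmetric function $k_A$ on $\Xcal\times\Xcal$ given, for $|x|\leq|y|$, by
$$
k_A(x,y)=\max_{\pi}\sum_{i=1}^{|x|}k_1(x_i,y_{\pi(i)})\,,
$$
where $\pi$ runs over the injections of $\{1,\ldots,|x|\}$ into $\{1,\ldots,|y|\}$.
\end{defi}

We also treat tuples of a fixed length, for which no sign condition is needed. For $P\subset\Hcal$ and $x,y\in P^n$, put
$$
K_n(x,y)=\max_{\pi\in S_n}\sum_{i=1}^n\ip{x_i,y_{\pi(i)}}\,,
$$
where $S_n$ is the symmetric group. With $P=\phi(\Xcal')$, this is the optimal assignment kernel on tuples of length exactly $n$.

A \emph{branch} of a finite tree is a maximal path whose interior vertices have degree two in the tree. Every edge belongs to exactly one branch. We write $[u,v]$ for the set of edges on the path from $u$ to $v$.

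\begin{defi}\label{def:tree}
Let $T$ be a finite tree whose vertices are points of a Hilbert space. Root it at a leaf $r$, orient the edges away from $r$, and put $g_e=v-u$ for the edge $e$ going from $u$ to $v$. The tree is \emph{orthomonotone} if
$$
\begin{cases}
\ip{g_e,g_f}\geq 0 & \text{when $e$ and $f$ lie in the same branch,}\\
\ip{g_e,g_f}=0 & \text{otherwise.}
\end{cases}
$$
A set $P\subset\Hcal$ is \emph{admissible} if each of its finite subsets is isometric to a set of vertices of an orthomonotone tree.
\end{defi}

Choosing another leaf as the root only reverses some whole branches, so the choice does not matter. Our result is the following.

\begin{thm}\label{thm1}
For a subset $P$ of a real Hilbert space, the following are equivalent.
\begin{enumerate}
\item[(i)] $K_n$ is positive definite on $P^n$ for every $n\geq1$.
\item[(ii)] $K_n$ is conditionally positive definite on $P^n$ for at least one $n\geq 2$.
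\item[(iii)] The function $M\bigl((a,b),(c,d)\bigr)=|\ip{b-a,d-c}|$ is a positive definite kernel on $P^2$.
\item[(iv)] $P$ is admissible.
\end{enumerate}
If $k_1\geq 0$, then $k_A$ is positive definite on $\Xcal$ if and only if it is positive definite on tuples of length at most two, and if and only if $\phi(\Xcal')\cup\{0\}$ is admissible.
\end{thm}

\begin{rem}
The earlier positive results are the two extreme cases of Definition \ref{def:tree}. Strong kernels and tree metrics give trees in which all the $g_e$ are orthogonal, and monotone chains give trees with one branch. For an example of neither kind, let the elements of $\Xcal'$ be pairs $(\ell,s)$ formed by one of at least three labels and a weight $s\geq 0$. Let $k_1((\ell,s),(\ell',s'))$ be $ss'$ if $\ell=\ell'$ and $0$ otherwise. The features fill mutually orthogonal half-lines issued from $0$, so $k_A$ is positive definite. Their squared distance is not a metric, and they include an equilateral triangle, which no monotone chain contains.
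\end{rem}

\begin{rem}
When $P$ has $m$ points, condition (iii) asks that one matrix of order $m(m-1)/2$ be positive semidefinite. Its entries are $|k_1(b,d)-k_1(b,c)-k_1(a,d)+k_1(a,c)|$, the origin being treated as an extra symbol on which $k_1$ vanishes. No feature map has to be computed.
\end{rem}

The implication (i)$\Rightarrow$(ii) is trivial. We prove (ii)$\Rightarrow$(iii)$\Rightarrow$(iv)$\Rightarrow$(i) in four lemmas, and then pass to tuples of unequal lengths.

\begin{lem}\label{lem:diff}
Condition (ii) implies condition (iii).
\end{lem}
\begin{proof}
For $0\leq i\leq n$, let $t_i(a,b)$ be the tuple made of $n-i$ copies of $a$ and $i$ copies of $b$. Put $D=\ip{b-a,d-c}$. A bijection between $t_i(a,b)$ and $t_j(c,d)$ that matches $s$ copies of $b$ with copies of $d$ has value
$$
n\ip{a,c}+i\ip{b-a,c}+j\ip{a,d-c}+sD\,,
$$
and $s$ ranges from $i-\min(i,n-j)$ to $\min(i,j)$. Up to an affine function of $(i,j)$, the number $K_n(t_i(a,b),t_j(c,d))$ therefore equals $|D|\min(i,j)$ if $D\geq0$, and $|D|\min(i,n-j)$ if $D<0$.

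The functional $LF=F(1)+F(n-1)-F(0)-F(n)$ vanishes on affine functions. Applied in the variable $i$ to $\min(i,j)$ or to $\min(i,n-j)$, it gives the indicator of $0<j<n$. Since $n\geq2$, its value on that indicator is $2$. Hence
$$
L_iL_j\,K_n\bigl(t_i(a,b),t_j(c,d)\bigr)=2M\bigl((a,b),(c,d)\bigr)\,.
$$
The coefficients of $L$ add up to zero. Every value of the quadratic form of $2M$ is thus a value of the quadratic form of $K_n$ at coefficients with zero sum, and is nonnegative by (ii).
\end{proof}

Under (iii), the kernel $M$ has a feature map $\psi$. For $c,d\in P$, call $h_{cd}(x)=\ip{x,d-c}$ a \emph{height function}. Then
\begin{equation}\label{eq:psi}
\ip{\psi(a,b),\psi(c,d)}=|\ip{b-a,d-c}|=|h_{cd}(b)-h_{cd}(a)|\,.
\end{equation}
In particular $\psi(a,b)=\psi(b,a)$ and $\nm{\psi(a,b)}=\nm{b-a}$. If some differences $b_i-a_i$ have pairwise nonnegative inner products, they have the same Gram matrix as the vectors $\psi(a_i,b_i)$, so the two families satisfy the same linear relations. Applied to $b-a$, $c-b$ and their sum, this principle gives
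\begin{equation}\label{eq:add}
\ip{b-a,c-b}\geq0\quad\Longrightarrow\quad\psi(a,c)=\psi(a,b)+\psi(b,c)\,.
\end{equation}

Vert's counterexample comes from the rigidity of the six pairs drawn from the corners of a square. The next lemma finds a rigidity of the same kind for four arbitrary points. Write $h(x,y)<h(z,w)$ as a shorthand for $\max(h(x),h(y))<\min(h(z),h(w))$.

\begin{lem}\label{lem:four}
Under (iii), there are no points $x,y,z,w\in P$ and height functions $h,h'$ such that $h(x,y)<h(z,w)$ and $h'(x,z)<h'(y,w)$.
\end{lem}
\begin{proof}
We first show that, for any four points, two of the vectors
$$
\sigma_1=\psi(x,y)+\psi(z,w),\quad \sigma_2=\psi(x,z)+\psi(y,w),\quad \sigma_3=\psi(x,w)+\psi(y,z)
$$
are equal. Rename the points $a,b,c,d$ so that $\ip{a,b}+\ip{c,d}$ is the largest of the three sums of this form. This means that
\begin{equation}\label{eq:opp}
\ip{c-a,d-b}\geq0\quad\text{and}\quad\ip{d-a,c-b}\geq0\,.
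\end{equation}
Suppose that $\ip{c-a,d-a}<0$. Then $\psi(c,d)=\psi(c,a)+\psi(a,d)$ by (\ref{eq:add}). Taking the inner product with $\psi(a,b)$ gives $|\beta-\alpha|=|\alpha|+|\beta|$, where
\begin{align*}
\alpha&=\ip{c-a,b-a}=\ip{c-a,d-a}-\ip{c-a,d-b}\,,\\
\beta&=\ip{d-a,b-a}=\ip{d-a,c-a}-\ip{d-a,c-b}\,.
\end{align*}
This is impossible, because $\alpha$ and $\beta$ are both negative by (\ref{eq:opp}). Hence $\ip{c-a,d-a}\geq0$. The four points play symmetric roles in the pairing $\{\{a,b\},\{c,d\}\}$, so $\ip{c-b,d-b}$, $\ip{c-a,c-b}$ and $\ip{d-a,d-b}$ are nonnegative too. Together with (\ref{eq:opp}), this shows that $c-a$, $d-a$, $c-b$ and $d-b$ have pairwise nonnegative inner products. The relation $(c-a)+(d-b)=(d-a)+(c-b)$ therefore passes to $\psi$, and $\psi(a,c)+\psi(b,d)=\psi(a,d)+\psi(b,c)$, as claimed.

Now suppose that $h=h_{pq}$ and $h'$ are as in the statement. By (\ref{eq:psi}),
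\begin{align*}
\ip{\sigma_2,\psi(p,q)}=\ip{\sigma_3,\psi(p,q)}&=h(z)+h(w)-h(x)-h(y)\\
&>|h(x)-h(y)|+|h(z)-h(w)|=\ip{\sigma_1,\psi(p,q)}\,.
\end{align*}
So $\sigma_1$ differs from $\sigma_2$ and from $\sigma_3$. The same computation with $h'$ shows that $\sigma_2\neq\sigma_3$, a contradiction.
\end{proof}

To build a tree we use the splits equivalence theorem of Buneman \cite{Buneman}, in the form given in \cite[Theorem 3.1.4]{Semple}. A \emph{split} of a finite set $P$ is a partition into two nonempty parts. Two splits are \emph{compatible} if a part of one is disjoint from a part of the other. The theorem states that, for any family of pairwise compatible splits, there are a finite tree and a map from $P$ to its vertices with two properties. Every vertex of degree at most two is in the image of $P$, and the edges correspond bijectively to the given splits, each split being obtained by deleting its edge.

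\begin{lem}\label{lem:tree}
Condition (iii) implies condition (iv).
\end{lem}
\begin{proof}
We may assume that $P$ is finite and has at least two points.

\emph{The tree.} Consider all splits of $P$ of the form $\{h\leq t\}$, $\{h>t\}$, where $h$ is a height function and $t\in\RR$. By Lemma \ref{lem:four} they are pairwise compatible. Let $T$ be the corresponding tree and $E$ its set of edges. Since $h_{ab}(a)<h_{ab}(b)$ for $a\neq b$, distinct points go to distinct vertices, and we regard $P$ as a set of vertices of $T$.

Let $\chi_{uv}$ be the indicator vector of $[u,v]$. We need the following standard fact.
\begin{quote}
$(*)$ If a set $Q$ of vertices of a finite tree contains all vertices of degree at most two, then the vectors $\chi_{ab}$ with $a,b\in Q$ span the space of real functions on the edges.
\end{quote}
Indeed, let $e$ be an edge with ends $u,v$. If $u\in Q$, put $a=a'=u$. Otherwise let $a,a'$ be leaves reached from $u$ through two distinct edges other than $e$. Choose $b,b'$ in the same way from $v$. Then $\chi_{ab}+\chi_{a'b'}-\chi_{aa'}-\chi_{bb'}$ is twice the indicator of $e$.

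\emph{The edge vectors.} The number $|h_{cd}(b)-h_{cd}(a)|$ is a sum of gaps between consecutive values of $h_{cd}$ on $P$. Each gap defines a split, hence an edge, and it occurs in the sum exactly when that edge lies in $[a,b]$. Thus
\begin{equation}\label{eq:gaps}
\ip{\psi(a,b),\psi(c,d)}=\sum_{e\in[a,b]}\lambda_e(c,d)\,,
\end{equation}
where $\lambda_e(c,d)$ is the gap of $h_{cd}$ that defines $e$, or $0$ if there is none. If a linear combination of the $\chi_{ab}$ vanishes, then by (\ref{eq:gaps}) the same combination of the $\psi(a,b)$ is orthogonal to every $\psi(c,d)$, and so vanishes too. There is therefore a linear map on $\RR^E$ that sends $\chi_{ab}$ to $\psi(a,b)$ for all $a,b\in P$. Let $g_e$ be the image of the indicator of $e$, and put $g[u,v]=\sum_{e\in[u,v]}g_e$. By (\ref{eq:gaps}) and $(*)$,
\begin{equation}\label{eq:g}
\psi(a,b)=g[a,b]\quad\text{and}\quad\ip{g_e,\psi(c,d)}=\lambda_e(c,d)\geq0
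\end{equation}
for all $a,b,c,d\in P$ and $e\in E$. Each edge $e$ has $\lambda_e(c,d)>0$ for some $c,d$. Consequently $g[u,v]\neq0$ whenever $u\neq v$.

\emph{Edges in different branches.} Let $m$ be a vertex of degree at least three, and $C$ a component of $T-m$. We claim that
\begin{equation}\label{eq:legs}
\ip{g[m,y],g[m,z]}=0\quad\text{for }y\in P\cap C,\ z\in P\setminus C\,.
\end{equation}
This is clear if $z=m$. Otherwise choose a leaf $x$ of $T$ in a component of $T-m$ containing neither $y$ nor $z$, and put $\xi=g[m,x]$, $\eta=g[m,y]$, $\zeta=g[m,z]$. The triangle $xyz$ has sides $\nm{\xi+\eta}$, $\nm{\xi+\zeta}$ and $\nm{\eta+\zeta}$. Hence $D=\ip{y-x,z-x}$ satisfies
\begin{align*}
D&=\tfrac12\bigl(\nm{\xi+\eta}^2+\nm{\xi+\zeta}^2-\nm{\eta+\zeta}^2\bigr)\\
&=\ip{\xi+\eta,\xi+\zeta}-2\ip{\eta,\zeta}=|D|-2\ip{\eta,\zeta}\,.
\end{align*}
If $D$ were negative, (\ref{eq:add}) would give $\psi(y,z)=\psi(y,x)+\psi(x,z)$, that is, $\xi=0$, although $x\neq m$. So $D\geq0$, and (\ref{eq:legs}) follows.

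By (\ref{eq:legs}), $\nm{y-z}^2=\nm{g[m,y]}^2+\nm{g[m,z]}^2$ for such $y$ and $z$. For $y,y'\in P\cap C$ and $z,z'\in P\setminus C$ we deduce that
$$
2\ip{y'-y,z'-z}=\nm{y'-z}^2+\nm{y-z'}^2-\nm{y-z}^2-\nm{y'-z'}^2=0\,.
$$
The terms in (\ref{eq:gaps}) being nonnegative, $\lambda_e(y,y')=0$ for every $e\in[z,z']$. As $m$ has degree at least three, every edge with no end in $C$ lies on such a path $[z,z']$. Therefore
\begin{equation}\label{eq:inside}
\ip{g_e,\psi(y,y')}=0\quad\text{if $y,y'\in P\cap C$ and $e$ has no end in $C$.}
\end{equation}

Let $G_C$ be the span of the $g_e$ such that $e$ has an end in $C$. Apply $(*)$ to the subtree on $C\cup\{m\}$, with $Q=(P\cap C)\cup\{m\}$. It shows that $G_C$ is spanned by the vectors $\psi(y,y')$ and $g[m,y]$ with $y,y'\in P\cap C$. Let $C'$ be another component of $T-m$. By (\ref{eq:inside}), the generators of the first kind of each of $G_C$ and $G_{C'}$ are orthogonal to the other space. By (\ref{eq:legs}), the generators of the second kind of $G_C$ are orthogonal to those of $G_{C'}$. So $G_C\perp G_{C'}$. Two edges $e,f$ in different branches are separated by a vertex of degree at least three, and we conclude that $\ip{g_e,g_f}=0$.

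\emph{Edges in the same branch.} Let $e,f$ lie in a branch $B$. An end of $f$ that is not in $P$ has degree at least three, so it is an end of $B$. From each such end, prolong $f$ to a leaf. This gives $c,d\in P$ such that $f$ is the only edge of $B$ in $[c,d]$. By the previous step and (\ref{eq:g}), $\ip{g_e,g_f}=\ip{g_e,\psi(c,d)}\geq0$.

\emph{The isometry.} Root $T$ at a leaf $r$ and place each vertex $v$ at the point $g[r,v]$. The difference $g[r,v]-g[r,u]$ is a sum $\sum_{e\in[u,v]}\pm g_e$ whose signs are constant on each branch. Since branches are orthogonal, its norm is $\nm{g[u,v]}$. Distinct vertices are thus placed at distinct points, which form an orthomonotone tree. Two points $a,b\in P$ are placed at distance $\nm{\psi(a,b)}=\nm{b-a}$.
\end{proof}

The last implication comes with an explicit feature map. Its proof combines the counting bound of \cite{Kriege} with the classical exchange argument for Monge arrays \cite{Burkard}.

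\begin{lem}\label{lem:feature}
Let $T$ be an orthomonotone tree with root $r$. For an edge $e$, let $V_e$ be the set of vertices $v$ with $e\in[r,v]$. For an $n$-tuple $x$ of vertices, put
$$
N_e(x)=\#\{i:x_i\in V_e\}\,,\qquad q_j(x)=r+\sum_{e\,:\,N_e(x)\geq j}g_e\,.
$$
Then, for all $n$-tuples $x,y$ of vertices,
\begin{equation}\label{eq:feature}
K_n(x,y)=\sum_{j=1}^n\ip{q_j(x),q_j(y)}\,.
\end{equation}
Consequently, condition (iv) implies condition (i).
\end{lem}
\begin{proof}
Put $A=n\nm{r}^2+\sum_e(N_e(x)+N_e(y))\ip{r,g_e}$. For $\pi\in S_n$, let $N^\pi_{ef}$ be the number of indices $i$ with $x_i\in V_e$ and $y_{\pi(i)}\in V_f$. Each vertex $v$ equals $r+\sum_{e\in[r,v]}g_e$, so expanding the inner products gives
\begin{align*}
\sum_i\ip{x_i,y_{\pi(i)}}&=A+\sum_{e,f}\ip{g_e,g_f}\,N^\pi_{ef}\,,\\
\sum_j\ip{q_j(x),q_j(y)}&=A+\sum_{e,f}\ip{g_e,g_f}\min\bigl(N_e(x),N_f(y)\bigr)\,.
\end{align*}
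We always have $N^\pi_{ef}\leq\min(N_e(x),N_f(y))$. By Definition \ref{def:tree}, it suffices to find one $\pi$ for which equality holds whenever $e$ and $f$ lie in the same branch.

For a branch $B$ with $|B|$ edges, the edges of $B$ in $[r,v]$ form an initial segment of $B$. Let $t_B(v)$ be their number. Choose $\pi$ to maximize
$$
F(\pi)=\sum_i\sum_B t_B(x_i)\,t_B(y_{\pi(i)})\,.
$$
Suppose that equality fails for edges $e,f$ of a branch $B$. Then $\pi$ has two matched pairs $(a,b)$ and $(a',b')$ with $a\in V_e$, $b\notin V_f$, $a'\notin V_e$ and $b'\in V_f$. Replacing them by $(a,b')$ and $(a',b)$ changes $F$ by
$$
\sum_{B'}\bigl(t_{B'}(a)-t_{B'}(a')\bigr)\bigl(t_{B'}(b')-t_{B'}(b)\bigr)\,.
$$
The term $B'=B$ is positive. Let $B'\neq B$. If $B'$ lies below $B$, meaning that the path from $r$ to $B'$ contains all of $B$, then $t_{B'}(a')=t_{B'}(b)=0$ and the term is nonnegative. Suppose that $B'$ does not lie below $B$. The paths from $r$ to $a$ and to $b'$ coincide until they enter $B$, and afterwards use only $B$ and branches below it. So $t_{B'}(a)$ and $t_{B'}(b')$ are both $0$ or both $|B'|$, and the term is again nonnegative. The exchange thus increases $F$, a contradiction. This proves (\ref{eq:feature}).

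Now assume (iv), and let $Q\subset P$ be finite. There is an isometry onto $Q$ from a set of vertices of an orthomonotone tree $T$. It extends to an affine isometry between the affine hulls of these two sets, and then to an affine isometric embedding of the affine hull of $T$ into $\Hcal\oplus\RR^N$, for some $N$. The image of $T$ is an orthomonotone tree whose vertices include $Q$. By (\ref{eq:feature}), $K_n$ is positive definite on $Q^n$. Since $Q$ is arbitrary, (i) holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Lemmas \ref{lem:diff}, \ref{lem:tree} and \ref{lem:feature} give the equivalence of (i)--(iv). Let $k_1\geq0$ and $P=\phi(\Xcal')\cup\{0\}$. For $|x|\leq n$, let $\hat x\in P^n$ be the tuple of the $\phi(x_i)$, padded with zeros. Suppose that $|x|\leq|y|\leq n$. An injection from $x$ to $y$ extends to a bijection from $\hat x$ to $\hat y$ of the same value. Conversely, such a bijection induces a partial matching between $x$ and $y$ of the same value, which can be completed to an injection without loss because $k_1\geq0$. Hence $k_A(x,y)=K_n(\hat x,\hat y)$. Up to the order of its entries, every nonzero element of $P^n$ has the form $\hat x$, and $K_n$ vanishes when one argument is zero. So $k_A$ is positive definite on tuples of length at most $n$ exactly when $K_n$ is positive definite on $P^n$. The last assertion follows.
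\end{proof}

\section{Consequences}
Most base kernels used in practice make each element at least as similar to itself as to any other. By the Cauchy--Schwarz inequality, this holds whenever $k_1(x,x)$ is constant. For such kernels the sufficient condition of \cite{Kriege} is also necessary.

\begin{cor}\label{cor:strong}
Suppose that $0\leq k_1(x,y)\leq k_1(x,x)$ for all $x,y\in\Xcal'$. Then $k_A$ is positive definite if and only if $k_1$ is strong.
\end{cor}
\begin{proof}
Sufficiency is the theorem of \cite{Kriege}, repeated entries being treated as distinct copies. Conversely, suppose that $k_1(x,y)<\min(k_1(x,z),k_1(y,z))$, and let $a,b,c$ be the features of $x,y,z$. On $P=\phi(\Xcal')\cup\{0\}$, the height functions $h=\ip{\cdot,a}$ and $h'=\ip{\cdot,b}$ satisfy $h(0,b)<h(a,c)$ and $h'(0,a)<h'(b,c)$. By Lemma \ref{lem:four} and Theorem \ref{thm1}, $k_A$ is not positive definite.
\end{proof}

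In particular, the Gaussian kernel on a set $\Xcal'\subset\RR^d$ gives a positive definite $k_A$ if and only if the Euclidean distance is an ultrametric on $\Xcal'$. Vert's square can thus be replaced by any three points whose largest mutual distance is attained only once, such as three distinct points on a line.

Fixing the length of the tuples does not rescue the usual continuous kernels.

\begin{cor}\label{cor:cont}
Let $k_1$ be continuous on a topological space $\Xcal'$. In each of the following cases, $K_n$ fails to be conditionally positive definite on $\phi(\Xcal')^n$ for every $n\geq2$:
\begin{enumerate}
\item[(a)] $\phi$ is injective and $\Xcal'$ contains a simple closed curve;
\item[(b)] $\Xcal'=\RR^d$ with $d\geq1$, and $k_1(x,y)=\kappa(x-y)$ is not constant.
\end{enumerate}
\end{cor}
\begin{proof}
Suppose otherwise. Then $P=\phi(\Xcal')$ satisfies (iii). Note that $\phi$ is continuous because $k_1$ is. Let $\gamma:[0,1]\to P$ be continuous and injective, let $0<s<1$, and put $a=\gamma(0)$, $b=\gamma(s)$, $c=\gamma(1)$. We claim that
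\begin{equation}\label{eq:arc}
\nm{c-a}^2\geq\nm{b-a}^2+\nm{c-b}^2\,.
\end{equation}
If not, $h=h_{ab}$ satisfies $\max(h(a),h(c))<t<h(b)$ for some $t$. Let $s_1<s_2$ be the first and last times at which $h\circ\gamma=t$. Put $u=\gamma(s_1)$, $v=\gamma(s_2)$, $u'=\gamma(s_1-\varepsilon)$ and $v'=\gamma(s_2+\varepsilon)$. For small $\varepsilon>0$ we have $h(u',v')<h(u,v)$ and, since $u\neq v$, also $h_{uv}(u',u)<h_{uv}(v',v)$. This contradicts Lemma \ref{lem:four} and proves (\ref{eq:arc}).

Each of three distinct points of a simple closed curve lies on an arc joining the other two, and the three resulting inequalities (\ref{eq:arc}) add up to a contradiction. So $P$ contains no simple closed curve, which settles (a).

In case (b), choose $w$ with $\kappa(w)\neq\kappa(0)$. The function
$$
\rho(t)=\nm{\phi((s+t)w)-\phi(sw)}^2=2\kappa(0)-2\kappa(tw)
$$
is bounded and independent of $s$, and $\rho(1)>0$. Its zeros form a proper closed subgroup of $\RR$. If this subgroup is $\tau\ZZ$ with $\tau>0$, then $s\mapsto\phi(sw)$ traces a simple closed curve, which we have excluded. Otherwise this map is injective, and (\ref{eq:arc}) gives $\rho(j)\geq j\rho(1)$ for all integers $j\geq1$, contradicting boundedness.
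\end{proof}

We turn to optimal transport. Let $c$ be a symmetric real function on $\Xcal'\times\Xcal'$ that vanishes on the diagonal. For finitely supported probability measures $\mu$ and $\nu$, let $W_c(\mu,\nu)$ be the least expected value of $c$ over their couplings. A function is \emph{conditionally negative definite} when its opposite is conditionally positive definite. By Schoenberg's theorem \cite{Schoenberg}, a symmetric function vanishing on the diagonal has this property exactly when it is of the form $\nm{\phi(x)-\phi(y)}^2$ for a map $\phi$ into a Hilbert space.

\begin{cor}\label{cor:ot}
The following are equivalent.
\begin{enumerate}
\item[(a)] $W_c$ is conditionally negative definite on all finitely supported probability measures.
\item[(b)] $W_c$ is conditionally negative definite on the measures $\frac12(\delta_x+\delta_y)$, $x,y\in\Xcal'$.
\item[(c)] $c(x,y)=\nm{\phi(x)-\phi(y)}^2$ for a map $\phi$ with admissible image.
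\end{enumerate}
In particular, the quadratic Wasserstein distance between finitely supported probability measures on a metric space embeds isometrically in a Hilbert space if and only if the metric space is isometric to an admissible set.
\end{cor}
\begin{proof}
Each condition implies that $c(x,y)=\nm{\phi(x)-\phi(y)}^2$ for some $\phi$; for (a) and (b), restrict $W_c$ to Dirac masses. Let $\mu_x$ be the empirical measure of an $n$-tuple $x$, and $\phi(x)$ the tuple of its features. Doubly stochastic matrices are convex combinations of permutation matrices, so
$$
nW_c(\mu_x,\mu_y)=\sum_i\nm{\phi(x_i)}^2+\sum_i\nm{\phi(y_i)}^2-2K_n(\phi(x),\phi(y))\,.
$$
Hence $W_c$ is conditionally negative definite on these measures exactly when $K_n$ is conditionally positive definite on $\phi(\Xcal')^n$. By Theorem \ref{thm1}, (b) implies (c). Likewise (c) implies (a) for measures with rational weights, by taking for $n$ a common denominator. The general case follows because $W_c$ is continuous in the weights on a fixed finite support. Finally, (a) implies (b) trivially. The last assertion is the case where $c$ is the squared distance.
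\end{proof}

\begin{rem}
When $c$ is itself a metric, these conditions say that $c$ is a tree metric on each finite set. Indeed, in the tree of Lemma \ref{lem:tree}, two distinct edges $e,f$ of a branch are separated by a vertex $b$ of degree two, which lies in $P$. Take leaves $a,a'$ with $e\in[a,b]$ and $f\in[b,a']$. Then
$$
0\geq c(a,a')-c(a,b)-c(b,a')=2\ip{g[a,b],g[b,a']}\geq2\ip{g_e,g_f}\geq0\,.
$$
So all the $g_e$ are orthogonal, and $c$ is the path metric with edge lengths $\nm{g_e}^2$. In this case the equivalence of (a) and (c) is essentially Godard's theorem \cite{Godard}. The reduction to (b) appears to be new even here.
\end{rem}

Condition (\ref{eq:strong}) involves three points at a time, and tree metrics are recognized four points at a time. We end by showing that no criterion of this kind exists for general base kernels. Tuples of length two suffice, but the number of elements of $\Xcal'$ that they involve cannot be bounded.

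\begin{prop}
For every $m\geq1$ there is a nonnegative positive definite kernel on a set $\Xcal'$ of $m+2$ elements for which $k_A$ is not positive definite, although it is positive definite on the tuples drawn from any proper subset of $\Xcal'$.
\end{prop}
\begin{proof}
Let $\ee_0,\ldots,\ee_{m+1}$ be an orthonormal basis of $\RR^{m+2}$. Put
$$
p=\tfrac12\ee_0\,,\quad q=-\tfrac12\ee_0\,,\quad x_0=\sum_{i=1}^m i\,\ee_i\,,\quad x_j=x_{j-1}+\ee_j\quad(1\leq j\leq m)\,,
$$
and $P=\{p,q,x_0,\ldots,x_m\}$. On $\Xcal'=P\setminus\{p\}$ take $k_1(u,v)=\ip{u-p,v-p}$, which is nonnegative. Then $\phi(\Xcal')\cup\{0\}$ is a translate of $P$. By Theorem \ref{thm1}, we must show that $P$ is not admissible, and that it becomes admissible when any point other than $p$ is removed.

If $P$ satisfied (iii), the vectors $\psi(x_{j-1},x_j)$ would be orthonormal. By (\ref{eq:psi}), the vector $\eta=\frac12\bigl(\psi(p,x_0)+\psi(q,x_0)-\psi(p,q)\bigr)$ would satisfy
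$$
\ip{\eta,\psi(x_{j-1},x_j)}=j\qquad\text{and}\qquad\nm{\eta}^2=\sum_{j=1}^m j^2-\frac14\,,
$$
contrary to Bessel's inequality.

If $q$ is removed, the path $p,x_0,\ldots,x_m$ is orthomonotone. If $x_j$ is removed, let $Y$ be the set of the remaining $x_i$, and let $o$ be the point of its affine hull closest to the origin. On $Y$ we have $\ip{\cdot,\ee_1}=2$ if $j=0$, $\ip{\cdot,\ee_{j+1}-\ee_j}=1$ if $0<j<m$, and $\ip{\cdot,\ee_m}=m$ if $j=m$. In all cases $\nm{o}^2\geq\frac12$, so we can choose $\theta$ such that
$$
v=\frac{o}{4\nm{o}^2}+\theta\,\ee_{m+1}
$$
has $\nm{v}^2=\frac14$. Then $\ip{v,\ee_0}=0$, and $\ip{v,y}=\frac14$ for all $y\in Y$. It follows that $p-v$ and $q-v$ are orthogonal to each other and to every $y-v$ with $y\in Y$. Join $v$ to $p$, to $q$, and to the first point $y_1$ of $Y$, and continue from $y_1$ through $Y$ in order. The three branches are orthogonal. The increments $u$ along $Y$ have nonnegative coordinates and satisfy $\ip{y_1-v,u}=\ip{y_1,u}\geq0$. The tree is therefore orthomonotone.
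\end{proof}

\end{document}
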